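# The Throughput Price of Location Privacy in Database Assisted Spectrum Access: A Sharp Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spectrum database reduces interference by giving nearby devices different channels, so the allocation reveals where the devices are. We determine how much throughput a trusted database must give up to make the entire allocation $\varepsilon$-differentially private in each device's location. The model has Shannon rates, identical links and channels, an idle option, and a smooth power-law path loss under which a co-located interferer is sufficiently stronger than signal plus noise. In dimension $d\ge2$, the optimal worst-case loss per device is $\Theta(e^{-2\varepsilon/(d+4)})$, which is $\Theta(e^{-\varepsilon/3})$ in the plane. The upper bound holds for all positions, with a constant independent of the number of devices, the number of channels and the size of the region. The lower bound already holds for uniformly scattered devices at light load, when the region is large and the channels are many. In that setting, letting each device randomize its own location report leaves a constant loss unless $\varepsilon$ grows with the size of the region.**

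***Index Terms*—Spectrum access, location privacy, differential privacy, channel allocation, fundamental limits.**

## I. Introduction

Industrial wireless networks place many devices on shared spectrum and rely on spatial reuse for throughput. The positions of these devices are often sensitive. Zhang *et al.* [1] studied the two concerns together. Their devices perturb transmit power against localization by received signal strength (RSS), and learn a correlated equilibrium of a channel selection game, which they interpret as advice from a trusted database. They assess the balance between privacy and throughput by simulation.

Their system has a second leak, which power perturbation is not designed to close. Channel usage is observable, and a good allocation depends on geometry. An observer who knows the positions of some devices learns that the others on the same channel are probably not close to them. Random channel selection removes this leak but forgoes all coordination. This raises the question studied here: **how much must an efficient channel allocation reveal about where a device is?**

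We require that moving one device anywhere changes the probability of any allocation by a factor of at most $e^\varepsilon$. The standard tool for this requirement, the exponential mechanism [6], guarantees a loss of $O(\log(M+1)/\varepsilon)$ per device with $M$ channels. The true loss is exponentially smaller and does not grow with $M$.

For the model of Section III, the contributions are as follows.

- We give an $\varepsilon$-private mechanism that, under Assumption 1, loses $O(e^{-2\varepsilon/(d+4)})$ per device against the best non-private allocation, for arbitrary positions. For fixed $\varepsilon$, a variant runs in expected polynomial time.
- We prove a matching lower bound for all mechanisms, in large, lightly loaded uniform networks with many channels. The proof needs no knowledge of the optimal reuse pattern.
- In the same networks, we show that randomizing location reports at the devices cannot give a vanishing loss unless $e^\varepsilon$ is at least of the order of the volume of the region.

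Thus, in the plane, a loss of $\theta$ per device can be achieved while an observer's odds on any location improve by a factor of only $O(\theta^{-3})$, however large the network. The power 3 cannot be lowered.

Section II reviews earlier work and Section III gives the model. Section IV states the main theorem and the basic lemmas. Section V presents the mechanism, Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

Gao *et al.* [2] showed that the channels a secondary user occupies can disclose its location; see [3] for a survey. Maschietti *et al.* [4] examined the conflict between privacy and coordination for a particular obfuscation scheme in millimeter-wave sharing. These works, like [1], do not determine the optimal tradeoff over all allocation rules.

We use differential privacy [5]. Its usual application to locations randomizes each user's report [7], and Proposition 1 shows the limits of local randomization for our notion of privacy. Work on private allocation [8] and on private equilibria of large games [9] uses *joint* differential privacy. That notion assumes that the observer does not see the user's own outcome, whereas channel usage is public. Private graph coloring has been studied when a single edge is protected [10], whereas moving a device changes all of its interference links. For public allocations in our model, the best earlier guarantee that we know is that of the exponential mechanism.

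Our mechanism borrows several ideas: randomized response [11], dummy locations [12], and hiding a user among data-independent records [13]. Its smoothing step is the Lasry–Lions regularization [14]. The use of $\theta^{-d/2}$ grid points for accuracy $\theta$ parallels Dudley's approximation of convex bodies [15]. The privacy proof uses a monotonicity property in the spirit of Maskin [16], together with the Mecke formula [17]. What is new, to our knowledge, is their combination into a bound that is uniform over networks, and the matching converse.

## III. System Model for Location Private Channel Allocation

### A. Basic Setting

There are $N$ devices at positions $x=(x_1,\dots,x_N)$ in a known bounded region $D\subset\mathbb R^d$, $d\ge2$, and $M$ identical channels. An allocation is a vector $a\in\{0,1,\dots,M\}^N$, where $0$ means idle.

Noise has unit power, and every device has received signal power $S>0$. A co-channel device at displacement $z$ contributes interference
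$$g(z)=\Gamma(1+|z|^2)^{-\alpha/2},\qquad \alpha>d .$$
For a finite list $z=(z_1,\dots,z_m)$ of co-channel positions, the sum of the Shannon rates is
$$w(z)=\sum_k f(I_k),\qquad I_k=\sum_{l\ne k}g(z_k-z_l),\qquad f(I)=\log\Big(1+\frac S{1+I}\Big). \tag{1}$$
The throughput $W(a,x)$ is the sum of $w$ over the $M$ channels, and $\mathrm{OPT}(x)=\max_aW(a,x)$. This is the physical model of [1], specialized to identical links at a fixed power, with a bounded path loss and an idle option.

**Assumption 1.** *$\Gamma>K_0(1+S)$, where $K_0$ depends only on $d$ and $\alpha$ and is specified in the proof of Lemma 2.*

The assumption says that an interferer at the same spot is much stronger than signal plus noise. It is used only for the upper bounds.

A *unit cube* is an integer translate of $[0,1)^d$. The letters $c,C$ denote positive constants that depend only on $d,\alpha,S,\Gamma$ and may change from line to line. For lists, $|\cdot|$ is the Euclidean norm of the concatenated vector.

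### B. Location Inference from Channel Usage

A trusted database learns $x$ and draws an allocation from a measurable kernel $P(\cdot\mid x)$, which the devices follow. The observer sees all of $a$ and may know every position but one.

**Definition 1** (Location privacy)**.** *The mechanism is $\varepsilon$-private if $P(a\mid x)\le e^\varepsilon P(a\mid x')$ for every $a$ and all $x,x'\in D^N$ that differ in one device's position.*

**Remarks.** After seeing $a$, the observer's probability that a device lies in any given set is at most $e^\varepsilon$ times its prior value. A fixed $\varepsilon$, even a large one, therefore prevents localization in a sufficiently large region. The definition covers the allocation only. RSS measurements need a separate defense.

## IV. The Privacy–Throughput Tradeoff

### A. Main Result

Define the price of privacy as
$$\Delta^*(\varepsilon)=\sup_{N,M,D}\ \inf_{\varepsilon\text{-private }P}\ \sup_{x\in D^N}\frac{\mathrm{OPT}(x)-\mathbb E\,W(a,x)}N .$$

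**Theorem 1.** *(Price of location privacy) Under Assumption 1, for all $\varepsilon\ge0$,*
$$c\,e^{-2\varepsilon/(d+4)}\le\Delta^*(\varepsilon)\le C\,e^{-2\varepsilon/(d+4)} .$$

The upper bound follows from Theorem 2 and the lower bound from Theorem 3.

### B. Properties of the Throughput

The function $f$ is convex and decreasing, $f''$ is decreasing, and
$$|f'(I)|=\frac S{(1+I)(1+I+S)},\qquad f''(I)=|f'(I)|\Big(\frac1{1+I}+\frac1{1+I+S}\Big). \tag{2}$$
Also $|\nabla g|\le Cg$ and $\|\nabla^2g\|\le Cg$. In particular, a bounded shift of the argument changes $g$ by a bounded factor. Two points in one unit cube have gain at least $c_0\Gamma$, where $c_0=(1+d)^{-\alpha/2}$.

We call the gradient of $w$ in $z_k$ the *force* on point $k$:
$$F_k(z)=\sum_{l\ne k}\big(f'(I_k)+f'(I_l)\big)\nabla g(z_k-z_l). \tag{3}$$

**Lemma 1.** *There is a constant $L$ such that the following hold for lists of any length.*

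*(a) For every unit cube $Q$, $\sum_{z_k\in Q}\big(f(I_k)+|f'(I_k)|\big)\le C$. For every union $U$ of unit cubes and every point $y$,*
$$\sum_{z_k\in U}|f'(I_k)|\,g(z_k-y)\le C\int_Ug(v-y)\,dv\le C. \tag{4}$$

*(b) $|F_k|\le L$ for every $k$, and $\nabla w$ is $L$-Lipschitz.*

*(c) If $z'$ has $m'$ points, then*
$$0\le w(z)+w(z')-w(z,z')\le C\min\Big\{m',\ \sum_{k,l}g(z_k-z'_l)\Big\}.$$

*Proof.* (a) If $Q$ holds $m$ points, each has $I_k\ge(m-1)c_0\Gamma$. Both $f(I)$ and $|f'(I)|$ are at most $S/(1+I)$, which gives the first claim. Summing over cubes gives (4), since $g$ is integrable.

(b) The first claim follows from (3), (4) and $I|f'(I)|\le S$. For the second, differentiate twice in a direction $v$, and put
$$D_k=\sum_{l\ne k}g(z_k-z_l)(|v_k|^2+|v_l|^2).$$
Then $|I_k''|\le CD_k$, and $(I_k')^2\le CI_kD_k$ by Cauchy–Schwarz. Since $If''(I)\le2|f'(I)|$,
$$|w''|\le C\sum_k|f'(I_k)|D_k\le C|v|^2,$$
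where the last step again uses $I|f'(I)|\le S$ and (4).

(c) Merging the lists lowers every rate. By convexity, the points of $z$ lose at most $\sum_{k,l}|f'(I_k)|g(z_k-z_l')$. This obeys both bounds, by (4) and $|f'|\le1$. The points of $z'$ lose at most $m'f(0)$, and also at most $\sum_{k,l}g(z_k-z'_l)$. ∎

**Lemma 2.** *Under Assumption 1, an optimal allocation has at most $J=\lceil1+1/c_0\rceil$ devices on any one channel in any unit cube.*

*Proof.* Fix a channel, and let $n$ be a device on it with the largest interference $I$. Each unit cube holds at most $1+I/(c_0\Gamma)$ devices of this channel, so it suffices to show that $I<\Gamma$.

Suppose that $I\ge\Gamma$. Then each cube holds at most $2I/(c_0\Gamma)$ such devices. Since $\alpha>d$, there is $R=R(d,\alpha)$ such that those farther than $R$ from $x_n$ contribute at most $I/2$. Write $g_k=g(x_k-x_n)$ and $c_1=(1+R^2)^{-\alpha/2}$. Then $\sum_{k\ne n}g_k^2\ge c_1\Gamma I/2$. Set $K_0=4/c_1$.

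Make $n$ idle. Because $I_k\le I$ and $f$ is convex, the others gain at least
$$\sum_{k\ne n}\big(f(I-g_k)-f(I)\big)\ge I|f'(I)|+\tfrac12f''(I)\sum_{k\ne n}g_k^2\ge|f'(I)|\Big(I+\frac{c_1\Gamma}4\Big).$$
Here we used $f''(I)\ge|f'(I)|/I$, which follows from (2) and $I\ge1+S$. Device $n$ loses
$$f(I)\le\frac S{1+I}=|f'(I)|(I+1+S).$$
By Assumption 1 the gain exceeds the loss, contradicting optimality. ∎

Define the smoothed throughput
$$\psi(y)=\min_z\big\{w(z)+L|z-y|^2\big\},$$
where $z$ has the same length as $y$. It is symmetric in the points of $y$, and it is $0$ for the empty list. It makes the cost of rounding quadratic in the rounding error.

**Lemma 3.** *If $y=z+\nabla w(z)/(2L)+e$, then $\psi(y)-L|z-y|^2\ge w(z)-2L|e|^2$.*

*Proof.* For any $h$, Lemma 1(b) gives
$$w(z+h)+L|z+h-y|^2-L|z-y|^2\ge w(z)+\tfrac L2|h|^2-2L\,h\cdot e\ge w(z)-2L|e|^2.\qquad∎$$

## V. Decoy-Based Private Channel Allocation

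### A. The Algorithm

The database plans for the real devices together with fictitious *decoys*, which never transmit. A few real devices, called *strays*, are left out of the plan and receive random actions. A well-placed device then has an alternative explanation: it may be a stray located anywhere, with a decoy occupying its apparent place.

Fix $\theta\in(0,1]$. Let $Y$ be the set of points of $\sqrt\theta\,\mathbb Z^d$ within distance $\sqrt d$ of $D$, and call them *sites*. Put $B=(2\lceil\sqrt d\rceil+1)^d$. Each decoy has a fixed site. The *participants* are the decoys and the devices that are not strays.

A *plan* makes each participant idle or gives it a site and a channel, subject to three rules:

1. An active decoy uses its own site.
2. An active device $n$ uses a site $y_n$ with $|y_n-x_n|\le\sqrt d$.
3. On each channel, at most $BJ$ participants have their sites in any one unit cube.

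If $y^{(i)}$ lists the sites of the participants on channel $i$, the *value* of the plan is
$$\sum_{i=1}^M\psi(y^{(i)})-L\sum_{\text{active devices }n}|x_n-y_n|^2. \tag{5}$$

**Algorithm 1** Decoy-Based Allocation

1. Make each device a stray independently with probability $\theta$. A stray is idle with probability $1/2$, and otherwise takes a uniformly random channel.
2. At each site, create an independent Poisson number of decoys with mean $\lambda=M\theta^{1+d/2}$.
3. Give each participant an independent uniform priority in $[0,1]$.
4. Find a plan of maximum value. Break ties lexicographically, listing the participants by priority and using one fixed order on the options.
5. Output the actions of the $N$ real devices, and nothing else.

Positions are not rounded in advance. The plan chooses each device's site, and a true position enters (5) only through that device's own penalty.

### B. Privacy and Throughput Analysis

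**Theorem 2.** *(Guarantee of Algorithm 1) Let $K=B^2J$. Algorithm 1 is $\varepsilon$-private with*
$$e^\varepsilon=1+2K\theta^{-(d+4)/2}.$$
*Under Assumption 1, for all $N,M,D$ and $x\in D^N$, it satisfies $\mathbb E\,W(a,x)\ge\mathrm{OPT}(x)-C\theta N$.*

*Proof of privacy.* Fix $n$ and $x_{-n}$. Let $Q$ be the law of $a_{-n}$ given that $n$ is a stray. It does not depend on $x_n$. Suppose now that $n$ participates. We make two observations.

(i) *If the selected plan makes $n$ idle, deleting $n$ leaves the selected plan of the others unchanged.* The plans without $n$ are exactly those in which $n$ is idle, with the same values and the same order.

(ii) *If the selected plan makes $n$ active at site $y$, replacing $n$ by a decoy at $y$ with the same priority leaves the selected plan unchanged.* The replacement discards the plans that put $n$ at another site. It adds $L|x_n-y|^2\ge0$ to the value of each plan in which $n$ is active at $y$, and adds nothing to those in which $n$ is idle. Hence the selected plan is still a maximizer, and every new maximizer was an old one. The tie-breaking rule selects the same plan.

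The decoys and their priorities form a Poisson process $\Pi$ on $Y\times[0,1]$ with intensity $\lambda$ per site. The Mecke formula [17, Theorem 4.1] states that, for nonnegative measurable $G$,
$$\mathbb E\sum_{p\in\Pi}G(p,\Pi)=\lambda\sum_{y\in Y}\int_0^1\mathbb E\,G\big((y,t),\Pi\cup\{(y,t)\}\big)\,dt .$$
Fix a channel $i\ge1$ and a vector $b$. In the run without $n$, let $Z$ be the number of decoys on channel $i$ within distance $\sqrt d$ of $x_n$. Rule 3 gives $Z\le K$. Summing (ii) over the possible sites of $n$ and applying the Mecke formula,
$$\Pr(a_n=i,\ a_{-n}=b\mid n\text{ participates})\le\frac1\lambda\,\mathbb E\big[Z\,\mathbb 1\{a_{-n}=b\}\big]\le\frac K\lambda Q(b),$$
where the expectation refers to the run without $n$. By (i), the corresponding probability with $a_n=0$ is at most $Q(b)$.

Adding the case in which $n$ is a stray, we obtain
$$\frac\theta{2M}Q(b)\le P((i,b)\mid x)\le\Big(\frac\theta{2M}+\frac K\lambda\Big)Q(b),\qquad \frac\theta2Q(b)\le P((0,b)\mid x)\le Q(b). \tag{6}$$
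None of these bounds involves $x_n$. In both cases the upper bound is at most $1+2K\theta^{-(d+4)/2}$ times the lower bound. ∎

*Proof of the throughput bound.* Let $H$ be the value of the selected plan. Let $H_0$ be the maximum value of a plan for the decoys alone. Let $W_1$ be the throughput of the planned real devices at their true positions, with decoys and strays absent.

*Step 1: $H\le W_1+H_0$.* Suppose a channel carries devices at positions $z$ with sites $y$, and decoys at sites $s$. Let $z'$ attain the minimum defining $\psi(s)$. By Lemma 1(c),
$$\psi(y,s)-L|z-y|^2\le w(z,z')+L|z'-s|^2\le w(z)+\psi(s).$$
The decoy part of a plan is itself a plan, so summing over channels proves the claim.

*Step 2: $\mathbb EH\ge\mathrm{OPT}(x)+\mathbb EH_0-C\theta N$.* Take an optimal allocation for $x$ and an optimal plan for the decoys alone. Permute the channels of the latter uniformly at random. A given device then shares its channel with a given decoy with probability at most $1/M$. At each site, the expected number of its co-channel decoys is therefore at most $\lambda/M=\theta^{1+d/2}$.

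Delete the strays, and make idle every device with a co-channel decoy within distance $2\sqrt d$. There are at most $C\theta^{-d/2}$ sites within that distance. Hence at most $C\theta N$ devices are affected in expectation, and each costs at most $f(0)$.

Consider a channel with remaining devices at positions $z$ and decoys at sites $s$. Let $z'$ minimize $w(z,z')+L|z'-s|^2$. Then
$$s=z'+\nabla_{z'}w(z,z')/(2L),$$
so $|z'_l-s_l|\le1/2$ for each $l$. Obtain $y$ by rounding each point of $z+\nabla_zw(z,z')/(2L)$ to the nearest grid point.

This defines a plan. Rule 2 holds because $|y_k-z_k|\le1/2+\sqrt d/2\le\sqrt d$. For rule 3, a unit cube containing a decoy of this channel contains no device site of this channel. Any other cube receives device sites from at most $B$ cubes, and so at most $BJ$ of them by Lemma 2.

Apply Lemma 3 to the lists $(z,z')$ and $(y,s)$, and then Lemma 1(c). If $z$ has $m$ points,
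$$\begin{aligned}\psi(y,s)-L|z-y|^2&\ge w(z,z')+L|z'-s|^2-C\theta m\\&\ge w(z)+\psi(s)-C\sum_{k,l}g(z_k-s_l)-C\theta m .\end{aligned}$$
Each device $n$ contributes to the double sum at most $\theta^{1+d/2}\sum_{y\in Y}g(x_n-y)\le C\theta$ in expectation. Summing over channels proves the claim.

*Step 3.* The first two steps give $\mathbb EW_1\ge\mathrm{OPT}(x)-C\theta N$. By Lemma 1(c), adding the strays lowers the throughput by at most $C$ per stray. ∎

If $e^\varepsilon\ge1+2K$, choosing $\theta=(2K/(e^\varepsilon-1))^{2/(d+4)}$ gives the upper bound in Theorem 1. For smaller $\varepsilon$, leaving every device idle suffices.

### C. A Tiled Implementation

**Corollary 1.** *Under Assumption 1, for each fixed $\varepsilon$, the upper bound of Theorem 1 is attained by a mechanism that uses an expected number of arithmetic and sampling operations polynomial in $N$ and $M$. The degree of the polynomial depends on $\varepsilon$.*

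*Proof.* Partition space into cubic tiles of integer side $T$, with a uniformly random integer offset modulo $T$. Run Algorithm 1 independently in each tile. Tiles without devices can be skipped. Given the offset, (6) holds whichever tile contains $x_n$, so privacy is unchanged.

The optima of the tiles sum to at least $\mathrm{OPT}(x)$. By (4), interference between tiles costs at most $C\sum_n\int g(v-x_n)\,dv$, where each integral is over the outside of the tile of $n$. Its mean is at most $\theta N$ for a large enough $T=T(\theta)$.

By rule 3, the multiset of sites used on one channel of a tile takes boundedly many values. Enumerate how many channels use each value, and match participants to the resulting places by minimum-cost flow. Ties are resolved by fixing participants one at a time. It suffices to compute each of the boundedly many values of $\psi$, a strongly convex minimization, to accuracy $\theta/M$. This costs at most $2\theta$ per occupied tile, and the privacy proof is valid for any fixed table of values. ∎

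## VI. Performance Limits

### A. Uniform Deployment

Let $D=[0,\ell)^d$ with $\ell$ an integer, and put $A=\ell^d$. For a load $\rho>0$, let $N=\lceil\rho AM\rceil$, and let the positions be independent and uniform in $D$. Write $r=\rho^{-1/d}$ for the typical co-channel spacing.

**Theorem 3.** *(Converse) There is $\rho_0>0$ such that for every $\rho\in(0,\rho_0]$ there is $c_\rho>0$ with the following property. For every $\varepsilon\ge0$, all sufficiently large $\ell$, and all $M$ sufficiently large given $\ell$, every $\varepsilon$-private mechanism satisfies*
$$\mathbb E\big[\mathrm{OPT}(x)-W(a,x)\big]\ge c_\rho\,e^{-2\varepsilon/(d+4)}N .$$

We first remove the boundary. Regard $D$ as a torus, replace $g$ by $g^\circ(z)=\sum_{m\in\mathbb Z^d}g(z+\ell m)$, and mark the resulting quantities with a circle. Lemma 1 holds on the torus by the same proof, with constants independent of $\ell$. Convexity and (4) give
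$$0\le W(a,x)-W^\circ(a,x)\le C\sum_n\int_{\mathbb R^d\setminus D}g(v-x_n)\,dv. \tag{7}$$
The mean of the right side, divided by $N$, does not depend on $M$ and tends to $0$ as $\ell\to\infty$.

Let $W^*$ be the maximum of $W^\circ(a,x)$ over both $a$ and $x$. With many channels, random positions are as good as chosen ones.

**Lemma 4.** *For fixed $\rho$ and $\ell$, $\mathbb E\,\mathrm{OPT}^\circ(x)\ge W^*-o(M)$ as $M\to\infty$. Moreover, for $\ell$ large given $\rho$, $W^*\ge N(f(0)-Cr^{-\alpha})$.*

*Proof.* Take a configuration attaining $W^*$, and discard the channels with more than $\sqrt M$ points. There are at most $N/\sqrt M$ of them. Each has throughput at most $CA$ by Lemma 1(a), so the loss is $o(M)$.

Translate each remaining channel by an independent uniform vector, which preserves its throughput. Divide the torus into cells of side $1/q$, for an integer $q$. The number of translated points in a cell has mean at most $N/(q\ell)^d$ and variance at most $N\sqrt M$. The number of real devices in the cell has mean $N/(q\ell)^d$ and variance at most $N$. So, in expectation, all but $o(M)$ translated points can be matched to distinct devices in their own cells.

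Give the matched devices the corresponding channels, and leave the rest idle. By Lemma 1(b), the further loss is at most $o(M)+L\sqrt d\,N/q$. Let $M\to\infty$ and then $q\to\infty$.

For the second claim, divide the devices evenly among the channels. Place each channel's devices on a cubic grid of spacing at least $r/2$. Every device then has interference at most $Cr^{-\alpha}$. ∎

### B. Residual Forces

A nearly optimal configuration must have small forces, since otherwise a gradient step would improve it. We show that privacy prevents the forces from being too small. In this subsection, all gains, forces and distances refer to the torus.

Fix constants $\Lambda$ and $\Theta$, to be chosen below independently of $r$. A point of a list is *quiet* if its interference is at most $\Lambda r^{-\alpha}$. For large $r$, a quiet point is at distance at least $cr$ from every other point of the list. Write $z+y$ for the list $z$ with the point $y$ appended.

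**Lemma 5.** *Let $r$ be sufficiently large, and let $\ell$ be sufficiently large given $r$. There are $\beta,C_r>0$, independent of $\ell$, such that the following hold for every list $z$ and index $j$. Put $\Phi(y)=F_j(z+y)-F_j(z)$.*

*(a) $|\Phi(y)|\le C(1+|y-z_j|)^{-\alpha}$ for all $y$.*

*(b) If $j$ is quiet in $z$ and $1\le|y-z_j|\le2$, the force on $y$ in $z+y$ has norm at least $\beta$.*

*(c) Let $\Omega_j$ be the set of $y$ with $|y-z_j|\le\Theta r$ such that both $j$ and $y$ are quiet in $z+y$. Then $|\Phi|\ge2\beta$ on $\Omega_j$, and for all $s>0$,*
$$\mathrm{vol}\{y\in\Omega_j:|F_j(z+y)|\le s\}\le C_rs^d .$$

*Proof.* Let $I_l$ denote interference in $z$. Put $g_l=g^\circ(z_l-y)$ and $I_y=\sum_lg_l$. By (3),
$$\begin{aligned}\Phi(y)={}&\big(f'(I_j+g_j)+f'(I_y)\big)\nabla g^\circ(z_j-y)\\&+\big(f'(I_j+g_j)-f'(I_j)\big)\sum_{l\ne j}\nabla g^\circ(z_j-z_l)\\&+\sum_{l\ne j}\big(f'(I_l+g_l)-f'(I_l)\big)\nabla g^\circ(z_j-z_l).\end{aligned} \tag{8}$$

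(a) The first two terms are at most $Cg_j$, because $If''(I)$ is bounded. The third is at most $C\sum_{l\ne j}|f'(I_l)|\,g_l\,g^\circ(z_j-z_l)$. In each summand, one of the two gains is at most $C(1+|y-z_j|)^{-\alpha}$. Apply (4) to the other.

(b) Here $\sum_{l\ne j}g_l\le CI_j\le Cr^{-\alpha}$, so $I_y\le C$. In formula (3) for the force on $y$, the term of $j$ has norm at least $c$. The other terms total at most $Cr^{-\alpha}$.

(c) At points within distance $1$ of $\Omega_j$, each of $I_j$, $g_j$ and $I_y$ is at most $Cr^{-\alpha}$. Write
$$\Phi(y)=2f'(0)\nabla g^\circ(z_j-y)+E(y).$$
By (8), both $E$ and its derivative in $y$ are $O(r^{-2\alpha})$ at these points. Indeed, $f''$ is bounded, and the first two derivatives of $g^\circ$ are at most $Cg^\circ$. So every term is bounded by a constant times a product of two of $I_j,g_j,I_y$.

On $\Omega_j$, the distance $t=|y-z_j|$ lies between $cr$ and $\Theta r$. At distance $t$, the gradient of $g$ has norm of order $t^{-\alpha-1}$. The eigenvalues of its Hessian are
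$$-\alpha\Gamma(1+t^2)^{-\alpha/2-1}\quad\text{and}\quad\alpha\Gamma\big((\alpha+1)t^2-1\big)(1+t^2)^{-\alpha/2-2}.$$
Both have absolute value of order $t^{-\alpha-2}$, while the third derivatives are $O(t^{-\alpha-3})$. Passing from $g$ to $g^\circ$ changes the first two derivatives by $O(\ell^{-\alpha})$.

Since $\alpha>2$, we have $r^{-2\alpha}=o(r^{-\alpha-2})$. Thus, for $y,y'\in\Omega_j$ with $|y-y'|\le1$,
$$|\Phi(y)|\ge cr^{-\alpha-1},\qquad|\Phi(y)-\Phi(y')|\ge cr^{-\alpha-2}|y-y'| .$$
Cover $\Omega_j$ by $O(r^d)$ sets of diameter at most $1$. Within each, the points of $\Omega_j$ with $|F_j(z+y)|\le s$ form a set of diameter at most $Cr^{\alpha+2}s$. This gives the volume bound. ∎

*Proof of Theorem 3.* Let $\kappa=e^\varepsilon$ and $\Delta=(W^*-\mathbb EW^\circ)/N$. By (7) and Lemma 4, it suffices to prove $\Delta\ge c_\rho\kappa^{-2/(d+4)}$ for all large $\ell$, uniformly in $M$ and the mechanism. We may assume that $\Delta\le r^{-\alpha}$.

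Let $n$ be a uniformly random device, and let $F_n$ be the force on it, with $F_n=0$ if it is idle. Put $X=\mathbb E|F_n|^2$. Moving every device $m$ by $F_m/L$ raises $W^\circ$ by at least $\sum_m|F_m|^2/(2L)$, and the result is at most $W^*$. Hence
$$X\le2L\Delta. \tag{9}$$
Fix $t>0$, to be chosen in Step 2. Call a device *calm* if it is active, is quiet on its channel, and has force of norm at most $\sqrt t$.

*Step 1: most devices have a calm neighbor.* By Lemma 4, the mean rate is at least $f(0)-Cr^{-\alpha}$. For large $r$, a device that is idle or not quiet has rate at most $f(0)-|f'(1)|\Lambda r^{-\alpha}$. Choose $\Lambda$ so that $n$ is idle or not quiet with probability at most $0.01$.

Put $k=\rho A$, so that $N\ge kM$. Divide the torus into at most $k/10$ boxes of diameter at most $\Theta r$, where $\Theta$ depends only on $d$. We exclude four events.

- Device $n$ is not calm. This has probability at most $0.01+X/t$.
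- Its channel has more than $2A$ devices. A channel has at most one quiet device per unit cube, so most devices on such a channel are not quiet. The probability is therefore at most $0.02$.
- It is quiet, and its channel has fewer than $k/10$ quiet devices. At most $Mk/10$ devices are of this kind, so the probability is at most $0.1$.
- It is the only calm device of its channel in its box. For the same reason, the probability is at most $0.1$.

Let $z$ list the other devices on the channel of $n$. Let $\mathcal B$ be the event that $n$ is active, its channel has at most $2A$ devices, and at least $k/20$ points are quiet in $z$. This event is determined by $(n,a,x_{-n})$.

Let $\mathcal E$ be the event that $\mathcal B$ holds and some $j$ in $z$ satisfies $x_n\in\Omega_j$ and $|F_j(z+x_n)|\le\sqrt t$. For large $\ell$, the exclusions give
$$\Pr(\mathcal E)\ge0.77-X/t. \tag{10}$$

*Step 2: the posterior has a low floor.* Given $(n,a,x_{-n})$, let $h$ be the density of $x_n$ with respect to the uniform distribution, and let $u$ be its essential infimum. By Bayes' rule, $h(y)$ is proportional to $P(a\mid y,x_{-n})$. Privacy therefore gives
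$$u\le h\le\kappa u\quad\text{almost everywhere}. \tag{11}$$

On $\mathcal B$, the shells $1\le|y-z_j|\le2$ around the quiet points of $z$ are disjoint. They fill a fraction at least $c\rho$ of the torus. Lemma 5(b) and (11) give
$$X\ge c\rho\beta^2\,\mathbb E[u\,\mathbb 1_{\mathcal B}].$$
Below, $C_\rho$ denotes constants that may also depend on $\rho$. Set $t=C_\rho(X+1/A)$, with the constant large enough. Then Markov's inequality and (10) give
$$\Pr(\mathcal E,\ u\le t)\ge1/2. \tag{12}$$
If $\sqrt t>\beta$, then (14) below already holds. So assume $\sqrt t\le\beta$.

*Step 3: few positions can balance a neighbor.* Call $j$ *unbalanced* if it is quiet in $z$ and $|F_j(z)|\ge\beta$. Let $V$ be the number of unbalanced points. By Lemma 5(c), the set
$$\{y\in\Omega_j:|F_j(z+y)|\le\sqrt t\}$$
is empty unless $j$ is unbalanced, and its volume is at most $C_\rho t^{d/2}$. On $\{u\le t\}$ we have $h\le\kappa t$. Integrating over $x_n$ conditionally on $(n,a,x_{-n})$,
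$$\Pr(\mathcal E,\ u\le t)\le\kappa t\cdot C_\rho t^{d/2}\cdot\frac{\mathbb E[V\mathbb 1_{\mathcal B}]}A. \tag{13}$$

By Lemma 5(a), an unbalanced point beyond a fixed distance from the true $x_n$ has force at least $\beta/2$ in the true configuration. Quiet points lie in distinct unit cubes, so at most $C_\rho$ of them are closer than that distance. Hence
$$V\le C_\rho\Big(1+\sum_{j:\,a_j=a_n}|F_j|^2\Big).$$
On $\mathcal B$, the channel of $n$ has at most $2A$ devices. When we average over $n$, each $|F_j|^2$ is therefore counted at most $2A$ times. Thus
$$\frac{\mathbb E[V\mathbb 1_{\mathcal B}]}A\le C_\rho\Big(\frac1A+2X\Big)\le C_\rho t .$$

*Step 4.* Combining this with (12) and (13) yields $1/2\le C_\rho\kappa\,t^{2+d/2}$. That is,
$$t\ge c_\rho\kappa^{-2/(d+4)}. \tag{14}$$
Since $t=C_\rho(X+1/A)$, a bound of the same form holds for $X$ once $\ell$ is large. Inequality (9) completes the proof. ∎

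**Remarks.** The three factors in (13) correspond to the three costs of Algorithm 1. One factor $t$ accounts for devices on unsuitable channels, as with strays. Another accounts for vacant places, as with decoys. The factor $t^{d/2}$ is the volume of a grid cell.

### C. Comparison with Local Obfuscation

Call a mechanism *locally $\varepsilon$-private* if each device independently sends one randomized report, whose law changes by a factor of at most $e^\varepsilon$ when the device moves, and the allocation is computed from the reports alone.

**Proposition 1.** *In the deployment of Section VI-A, let $\rho$ be sufficiently small, $\ell$ sufficiently large given $\rho$, and $M$ sufficiently large given $\ell$. If $e^\varepsilon\le\rho A/4$, every locally $\varepsilon$-private mechanism has expected loss at least $c\rho N$.*

*Proof.* Given the reports and the allocation, the positions are independent. Each lies in any given unit cube with probability at most $e^\varepsilon/A\le\rho/4$.

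Consider pairs consisting of a channel and a unit cube. The pairs with conditional expected occupancy below $\rho/2$ together hold at most $N/2$ devices in expectation. In any other pair, a device has a companion with probability at least $1-e^{-\rho/4}\ge\rho/8$.

So at least $\rho N/16$ devices, in expectation, are idle or have interference at least $c_0\Gamma$. It follows that $\mathbb EW\le N(f(0)-c\rho)$. On the other hand, (7) and Lemma 4 give
$$\mathbb E\,\mathrm{OPT}\ge N\big(f(0)-C\rho^{\alpha/d}\big)-o(M).$$
Since $\alpha>d$, the claim follows for small $\rho$. ∎

## VII. Conclusion

For the Shannon-rate model of Section III under Assumption 1, the worst-case throughput price of publishing an $\varepsilon$-private channel allocation is $\Theta(e^{-2\varepsilon/(d+4)})$ per device. A trusted database attains this rate by planning around decoys and leaving a few devices out of the plan. No mechanism does better in large, lightly loaded uniform networks with many channels.

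The results concern the order of the loss, and the constants have not been optimized. They do not protect against RSS measurements. The exact rate for a fixed small number of channels, and for uniform networks at heavy load, remains open.

## References

[1] M. Zhang, J. Chen, S. He, L. Yang, X. Gong, and J. Zhang, "Privacy-preserving database assisted spectrum access for industrial Internet of Things: A distributed learning approach," *IEEE Trans. Ind. Electron.*, doi:10.1109/TIE.2019.2938491.

[2] Z. Gao, H. Zhu, Y. Liu, M. Li, and Z. Cao, "Location privacy in database-driven cognitive radio networks: Attacks and countermeasures," in *Proc. IEEE INFOCOM*, 2013.

[3] M. Grissa, B. Hamdaoui, and A. A. Yavuz, "Location privacy in cognitive radio networks: A survey," arXiv:1806.00750.

[4] F. Maschietti, P. de Kerret, and D. Gesbert, "Exploring the trade-off between privacy and coordination in millimeter wave spectrum sharing," arXiv:1904.00928.

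[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[6] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. IEEE FOCS*, 2007.

[7] M. E. Andrés, N. E. Bordenabe, K. Chatzikokolakis, and C. Palamidessi, "Geo-indistinguishability: Differential privacy for location-based systems," in *Proc. ACM CCS*, 2013.

[8] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," in *Proc. ACM STOC*, 2014.

[9] M. Kearns, M. M. Pai, R. Rogers, A. Roth, and J. Ullman, "Robust mediators in large games," arXiv:1512.02698.

[10] A. B. G. Christiansen, E. Rotenberg, T. A. Steiner, and J. Vlieghe, "Private graph colouring with limited defectiveness," preprint, 2024.

[11] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, 1965.

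[12] H. Kido, Y. Yanagisawa, and T. Satoh, "An anonymous communication technique using dummies for location-based services," in *Proc. IEEE ICPS*, 2005.

[13] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *Proc. CRYPTO*, 2019.

[14] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

[15] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[16] E. Maskin, "Nash equilibrium and welfare optimality," *Rev. Econ. Stud.*, vol. 66, 1999.

[17] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
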